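# Exact Pathwise Accuracy of Hammerstein System Identification and the Price of Unknown Smoothness

Claude

*Autonomous unpublished manuscript*

***Abstract*—The value $f(u)$ of the nonlinearity of a Hammerstein system is to be estimated along a single sample path. The linear part is a finite moving average with nonzero static gain, the input is iid with known density and is correlated with the output of the nonlinearity, and the noise is independent with an exponential moment. At $u$ the function $f$ has Hölder constant $L$ and exponent $s>0$, where $s$ is not an even integer. For Gaussian noise we prove the following. 1) The best error bound that any estimator can guarantee with probability one is an explicit constant times $(\log\log n/n)^{s/(2s+1)}$. 2) If $L$ is unknown and $s$ is only known to lie in a set $S$, the same accuracy requires exactly $1+\dim_P S$ times as many observations, where $\dim_P$ is the packing dimension. The factor is one for countable sets and two for intervals. 3) One inequality characterizes all attainable factors that depend on $s$. The upper bounds do not need Gaussian noise. They are attained by a recursive algorithm that keeps $O(\log^3 n)$ numbers and knows neither the coefficients of the linear part nor the noise variance.**

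***Index Terms*—Adaptive estimation, Hammerstein system, law of the iterated logarithm, nonparametric nonlinearity, packing dimension, recursive estimate.**

## I. Introduction

Consider the single-input–single-output Hammerstein system

$$z_{k+1}=\sum_{i=0}^r d_if(u_{k-i})+\xi_{k+1},\qquad d_0=1 \tag{1}$$

with input $u_k$, observation $z_k$, and noise $\xi_k$. The function $f$ and the vector $d=(d_0,\dots,d_r)$ are unknown. We fix a point $u$ and estimate $f(u)$. For $r=0$ this is ordinary nonparametric regression.

Greblicki [9] identified such systems by stochastic approximation with kernels; see also [10]. Chen [3] constructed recursive estimates that converge with probability one when $f$ is merely continuous at $u$, and observed that a fast rate should not be expected of them. Rates for algorithms of this type were later studied in [18]. These results concern particular algorithms. They leave open how small the error can be made along the one path that the user observes, whether a recursive algorithm can reach that limit, and what is lost when the smoothness of $f$ is unknown.

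Two bodies of work bear on these questions. The first consists of laws of the iterated logarithm for given estimators: kernel estimators [11], [12], stochastic approximation [17], and shape-constrained estimators [5]. They describe the fluctuations of one procedure and do not bound the performance of others. Farrell [6] proved an iterated logarithm lower bound for all procedures in a parametric testing problem.

The second is the minimax theory of the expected loss at a given sample size. Lepski [15] showed that an unknown exponent changes the pointwise rate from $n^{-s/(2s+1)}$ to $(\log n/n)^{s/(2s+1)}$. The logarithm is already unavoidable when only two exponents are possible [2], [15], and the exact constants are known in several models [16], [21]. The least favorable function in that theory changes with $n$, and the logarithm is caused by events of very small probability. The theory therefore does not tell us what happens with probability one for a fixed system.

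This paper determines the almost sure limits. Suppose that $f$ has Hölder exponent $s$ and constant $L$ at $u$, where $s$ is not an even integer. Let $p$ be the input density, and put

$$\psi_n(s,L)=L^{\frac1{2s+1}}\left(\frac{\varepsilon_n^2}{\|g_s\|^2}\right)^{\frac s{2s+1}},\qquad \varepsilon_n^2=\frac{2\sigma^2\log\log n}{n\,p(u)\|d\|^2}. \tag{2}$$

Here $\sigma^2$ is the noise variance, $\|d\|$ is the Euclidean norm, and $\|g_s\|$ is the $L^2$ norm of a function defined in Section II. For $s<2$ it is $g_s(t)=(1-|t|^s)_+$. We prove the following under conditions A1)–A3) below, with Gaussian noise for the impossibility statements.

1) When $s$ and $L$ are known, $\psi_n(s,L)$ is the best almost sure bound, including the constant.

2) Let $L$ be unknown and $s\in S$. The bound $c(s)^{s/(2s+1)}\psi_n(s,L)$ amounts to needing $c(s)$ times as many observations. It can be guaranteed if and only if
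$$1+\dim_P\{s\in S:c(s)\le c_0\}\le c_0$$
for every $c_0$ for which the set is nonempty.

3) Every such bound is attained by a recursive algorithm.

In particular, one algorithm is exactly optimal for all admissible rational exponents and all $L$. No estimator is exactly optimal on a whole interval of exponents, where the least uniform factor is two.

The order of (2) can be reached by lowering the thresholds in Lepski's rule and taking a union bound, and we claim no novelty for that. The contribution lies in the exact constants and the converses, which to our knowledge are new even for $r=0$.

The usual analysis of Lepski's rule pays for the noise twice, once in the threshold and once in the selected estimate. To avoid this, we predict the bias at a given bandwidth from the largest rescaled bias seen at much larger bandwidths. Inference across scales of this kind normally rests on a self-similarity assumption, as in [7], and we make no such assumption. The prediction fails only where the roughness of $f$ sets a record. Records are rare for every fixed $f$, and the noise at so few places is negligible compared with $\varepsilon_n$.

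Section II lists the conditions and defines the algorithm, and Section III establishes its accuracy. The converses and the characterization are proved in Section IV. Examples and concluding remarks follow in Sections V and VI.

## II. Estimation Algorithm

The input starts at time $-r$. An *estimator* is a sequence of measurable functions $\hat f_n$ of the data $\mathcal D_n=\{u_k,z_k:k\le n\}$. The order $r$ is known; an upper bound suffices, since $d_r$ may vanish. The conditions are as follows.

A1) The inputs are bounded and iid with $Eu_k=0$. Their density $p$ is known, and is continuous and positive at $u$.

A2) The $\xi_k$ are mutually independent and independent of the input. They satisfy $E\xi_k=0$, $E\xi_k^2=\sigma^2>0$, and $\sup_kEe^{c'|\xi_k|}<\infty$ for some $c'>0$.

A3) The function $f$ is bounded and measurable, $Eu_1f(u_1)\ne0$, and $\sum_id_i\ne0$.

The last two requirements are the nondegeneracy conditions of [3].

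We write $f\in H(s,L)$ if $f$ satisfies A3) and there is a polynomial $P$ of degree less than $s$ such that

$$|f(u+x)-P(x)|\le L|x|^s \tag{3}$$

for all $x$ in a neighborhood of zero. Both $P$ and the neighborhood may depend on $f$. No regularity is required away from $u$. Let $\mathcal S=(0,\infty)\setminus\{2,4,6,\dots\}$, and let $\ell(s)$ be the least even integer greater than $s$.

We use the optimal weights of Sacks and Ylvisaker [19]. For $s\in\mathcal S$, let $P$ minimize

$$\Lambda(P,s)=\int(|P(t)|-|t|^s)_+^2\,dt$$

over even polynomials of degree less than $s$ with $P(0)=1$. Set

$$g_s(t)=\operatorname{sign}P(t)\,(|P(t)|-|t|^s)_+,\qquad K_s=g_s\Big/\int g_s .$$

*Lemma 1:* The functions $g_s$ and $K_s$ are well defined. We have $\int t^iK_s=0$ for $1\le i<\ell(s)$, and

$$\int|K_s(t)||t|^sdt=\frac1{2s+1},\qquad\|g_s\|\,\|K_s\|=\frac{2s}{2s+1}. \tag{4}$$

On compact subsets of $\mathcal S$, these functions have uniformly bounded supports and depend continuously on $s$ in the supremum norm.

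*Proof:* Let $s$ range over a compact interval contained in $\mathcal S$. The function $\Lambda$ is jointly continuous, and is continuously differentiable in $P$. Since $\Lambda(1,s)\le2$ and $\Lambda(P,s)\ge\int_{-1}^1(|P|-1)_+^2$, minimizers exist and stay in a bounded set. Their degree is less than $s$, so the supports are uniformly bounded.

The function $g_s$ has least norm in the convex set of all $g\in L^2$ with $|g-P|\le|t|^s$ for some admissible $P$. It is therefore unique, and continuity in $s$ follows by compactness.

Stationarity of $\Lambda$ gives $\int t^ig_s=0$ for even $i$ with $0<i<s$. The odd moments vanish by symmetry. With $m=\int|g_s||t|^s$, it follows that

$$\int g_s=\int g_sP=\|g_s\|^2+m,$$

$$0=\int(tg_s^2)'=\|g_s\|^2+2\int g_s\,tP'-2sm=\|g_s\|^2-2sm .$$

These identities give $\int g_s>0$ and (4). □

The algorithm has one design parameter, a probability measure $\nu$ on $(0,\infty)$ that indicates which exponents are to be favored. It works in overlapping stages $j=3,4,\dots$. In stage $j$ we write

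$$D=\log j,\qquad n_j=\lfloor e^{j/D}\rfloor,\qquad m_j=\lfloor n_j/j\rfloor .$$

Note that $n_{j+1}/n_j\to1$ and $\log\log n_j\sim D$. Every mean below is updated on line by stochastic approximation with gains $1,1/2,1/3,\dots$. If a stage is undefined, because of an empty set or a zero denominator, its output is zero.

*Step 1 (Preliminary estimates):* Let $\langle\cdot\rangle'$ denote the mean over $m_j<k\le2m_j$. Divide the line into intervals $C_1,\dots,C_j$ of equal input probability, and let $C_0=[u-1/j,u+1/j]$. Compute

$$\hat\gamma=\langle z_{k+1}\rangle',\qquad\hat d_i=\frac{\langle u_kz_{k+1+i}\rangle'}{\langle u_kz_{k+1}\rangle'},\qquad\mu_l=\frac{\langle I_{[u_k\in C_l]}z_{k+1}\rangle'}{\Pr(u_1\in C_l)}-\hat\gamma. \tag{5}$$

The first two are the correlation estimates of [3]. Let $\varphi=\mu_l$ on $C_l$ for $l=1,\dots,j$. This step function estimates $\bar f=f-Ef(u_1)$, and $\int\varphi p=0$ exactly.

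*Step 2 (A bank of kernel estimates):* For $0<h<1$ define $s_h$ by

$$h^{2s_h+1}=D/n_j .$$

Let $\mathcal H_j$ consist of those $h=e^{-i/D}$, $i=1,2,\dots$, for which $s_h\in\mathcal S$ and

$$1/D\le s_h\le D,\qquad\ell(s_h)-s_h\ge1/D,\qquad|K_{s_h}|\le D\,I_{[-D,D]}. \tag{6}$$

Let $\mathcal Q_j$ consist of the numbers $q=e^{i/D}$, $i=0,1,\dots$, with $\log q\le j/D^3$.

Let $\langle\cdot\rangle$ denote the mean over the $N_j$ indices $3m_j<k<n_j-r$. Form

$$Y_k=\frac1{\|\hat d\|^2}\sum_{l=0}^r\hat d_l\Big(z_{k+1+l}-\hat\gamma-\sum_{i\ne l}\hat d_i\varphi(u_{k+l-i})\Big)-\mu_0 . \tag{7}$$

This combines all the outputs affected by $u_k$ and subtracts the estimated effect of the other inputs, as in two-stage estimation of additive models [13]. For $h\in\mathcal H_j$ and $q\in\mathcal Q_j$ compute

$$T(h,q)=\mu_0+\frac{\hat\gamma}{\sum_i\hat d_i}+\Big\langle K_{s_h}\Big(\frac{u_k-u}{qh}\Big)\frac{Y_k}{qh\,p(u_k)}\Big\rangle . \tag{8}$$

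With $p_j=\inf_{C_0}p$, the noise level is measured by

$$\hat\tau^2=\frac{\langle I_{[u_k\in C_0]}Y_k^2\rangle}{\Pr(u_1\in C_0)},\qquad v(h)=\hat\tau\|K_{s_h}\|\Big(\frac{2D}{N_jp_jh}\Big)^{1/2}. \tag{9}$$

*Step 3 (Starting bandwidth):* Call $h\in\mathcal H_j$ *flagged* if, for some $q\in\mathcal Q_j$,

$$|T(h,q)-T(h,1)|>\Big(\frac{q^{s_h}+1}{2s_h}+4\Big)v(h). \tag{10}$$

Let $\hat h$ be the largest element of $\mathcal H_j$ such that no $h\le\hat h$ is flagged. If there is none, take $\hat h=\min\mathcal H_j$.

*Step 4 (Projections):* Put

$$\pi(h)=\max\Big\{\frac1j,\ \nu\Big[s_h-\frac{D^2}j,s_h+\frac{D^2}j\Big]\Big\},\qquad\lambda(h)=\Big(1-\frac{\log\pi(h)}D\Big)^{1/2}+\frac2{\sqrt D}. \tag{11}$$

Start from $T(\hat h,1)$. For the bandwidths $h\le\hat h$ in decreasing order, project the current value onto the interval

$$[T(h,1)-\lambda(h)v(h),\ T(h,1)+\lambda(h)v(h)]. \tag{12}$$

The final value is $\hat f_n$ for $n_j\le n<n_{j+1}$. This step is a variant of the interval rules of [8] and [15].

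*Remark 1:* Stage $j$ is active only between times $m_j$ and $n_j$, and it maintains $O(j^2)$ means. At time $n$ there are $O((\log\log n)^2)$ active stages, all with $j=O(\log n\log\log n)$. The algorithm therefore keeps $O(\log^3n)$ numbers, including the last $O(r)$ data. The kernels do not depend on the data.

## III. Pathwise Accuracy of the Estimate for $f(u)$

The accuracy at exponent $s$ is governed by the upper local dimension of $\nu$, capped at one:

$$\kappa_\nu(s)=\min\Big\{1,\ \limsup_{\delta\to0}\frac{\log\nu[s-\delta,s+\delta]}{\log\delta}\Big\}.$$

The ratio is read as $+\infty$ when the interval has measure zero.

*Theorem 1:* Let A1)–A3) hold, and let $\hat f_n$ be given by Steps 1–4. If $s\in\mathcal S$, $L>0$, and $f\in H(s,L)$, then

$$\limsup_{n\to\infty}\frac{|\hat f_n-f(u)|}{\psi_n(s,L)}\le(1+\kappa_\nu(s))^{s/(2s+1)}\quad\text{a.s.} \tag{13}$$

Two lemmas are needed. Throughout this section $f$, $s$, and $L$ are fixed.

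*Lemma 2:* Let $X_1,\dots,X_N$ be centered and $m$-dependent, with $|X_k|\le b$. Suppose that every sum of $l$ consecutive terms has variance at most $lV$. Then, for every integer $R\ge m$ and every $t>0$, with probability at least $1-4e^{-t}$,

$$\Big|\sum_kX_k\Big|\le\big(1+\sqrt{m/R}\big)\sqrt{2NVt}+2Rbt .$$

*Proof:* Cut the indices into blocks of lengths $R,m,R,m,\dots$. The sums over the long blocks are independent, with total variance at most $NV$. The sums over the short blocks are independent, with total variance at most $NVm/R$.

By Bernstein's inequality [1], a sum of independent centered terms bounded by $Rb$, with total variance at most $W$, exceeds $\sqrt{2Wt}+Rbt$ in modulus with probability at most $2e^{-t}$. Apply this to both families. □

Call a quantity *negligible* if it is $O(j^{-A})$ for every $A$, uniformly in $h\in\mathcal H_j$ and $q\in\mathcal Q_j$. For large $j$, (6) gives

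$$\frac j{4D^2}\le\log\frac1h\le\frac jD,\qquad\|K_{s_h}\|^2\ge\frac1{2D},\qquad\int|K_{s_h}||t|^a\le2D^{a+2}\quad(a\ge0). \tag{14}$$

Consequently $\mathcal H_j$ and $\mathcal Q_j$ have at most $j$ elements each, and $qh\le h^{1/2}$. Both $(qh)^{1/D}$ and $1/(n_jh)=h^{2s_h}/D$ are negligible. In particular, all kernels in (8) are supported in $C_0$.

With $P$ from (3), let $w(x)=f(u+x)-P(x)$. Define the bias $b$ and the remainder $Z$ by

$$T(h,q)-f(u)=b(h,q)+Z(h,q),\qquad b(h,q)=\int K_{s_h}(t)\,w(qht)\,dt .$$

*Lemma 3:* Let $a=\min(s,1/2)$. There are a constant $C$ and events $\Omega_j$ with $\sum_j\Pr(\Omega_j^c)<\infty$ such that, on $\Omega_j$ and uniformly in $h$,

$$v(h)=(1+o(1))\,\varepsilon_{n_j}\|K_{s_h}\|h^{-1/2}. \tag{15}$$

Moreover, for large $j$, all $h\in\mathcal H_j$, $q\in\mathcal Q_j$, and $0<x\le2$,

$$\Pr\Big(\Omega_j\cap\big\{|Z(h,q)|>(x+Cj^{-a}+q^{s_h}/j)\,v(h)\big\}\Big)\le4j^{-x^2}. \tag{16}$$

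*Proof:* In stage $j$ replace $\xi_k$ by $\xi_kI_{[|\xi_k|\le j]}$. This changes the data with probability $O(n_je^{-c'j})$, which is summable. It changes the mean and the variance of $\xi_k$ by $O(e^{-c'j/2})$. This is smaller than every power of $1/n_j$ and is absorbed in the error terms below.

The summands in (5), including the divisors $\Pr(u_1\in C_l)$, are $(2r+1)$-dependent. They are of size $O(j^2)$ and have variance $O(j)$. Also $Eu_kz_{k+1+i}=d_iEu_1f(u_1)$ and $E[z_{k+1}|u_k]=\gamma+\bar f(u_k)$, where $\gamma=Ef(u_1)\sum_id_i$. Apply Lemma 2 with $R=j$ and $t=3D$. Outside events of summable probability,

$$\|\hat d-d\|+|\hat\gamma-\gamma|+\max_l\big|\mu_l-E[\bar f(u_1)|u_1\in C_l]\big|=O(\Delta),\qquad\Delta=j^2n_j^{-1/2}. \tag{17}$$

After the quantile transformation, the cells $C_1,\dots,C_j$ form a uniform partition of $[0,1]$. Hence (17) implies $\int(\varphi-\bar f)^2p\to0$.

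Condition on the data of Step 1, assuming (17). For large $j$ they are independent of the data of Step 2. Substituting (1) into (7) gives $Y_k=F(u_k)+e_k$, where $F=\bar f-\mu_0+O(\Delta)$ uniformly and

$$e_k=\frac1{\|\hat d\|^2}\sum_l\hat d_l\Big(\xi_{k+1+l}+\sum_{i\ne l}(d_i\bar f-\hat d_i\varphi)(u_{k+l-i})\Big).$$

The variable $e_k$ is centered and independent of $u_k$. Its variance $\tau_j^2$ tends to $\sigma^2/\|d\|^2$. By (3) and (17), $\sup_{C_0}|F|=O(j^{-a})$.

The summands defining $\hat\tau^2$ are $O(j^3)$, and their mean is $\tau_j^2+O(j^{-2a})$. By Lemma 2, $\hat\tau^2=\tau_j^2+O(j^{-a})$ outside events of summable probability. Let $\Omega_j$ be the event that this relation and (17) hold and that no truncation occurs. Then (15) holds on $\Omega_j$.

Let $W_k$ be the factor multiplying $Y_k$ in (8). We have

$$E(W_kY_k)^2\le(\tau_j^2+O(j^{-a}))\frac{\|K_{s_h}\|^2}{p_jqh},\qquad|W_kY_k|=O\Big(\frac{jD}{qh}\Big).$$

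For $k\ne l$, the covariance of $W_kY_k$ and $W_lY_l$ is $O(j^2E|W_k|E|W_l|)=O(j^2D^4)$. Its ratio to $\|K_{s_h}\|^2/(qh)$ is negligible.

Apply Lemma 2 with $R=j$ and $t=x^2D$. The ratio of $2Rbt/N_j$ to $v(h)$ is negligible, because $1/(n_jh)$ is. Thus on $\Omega_j$, except with probability $4j^{-x^2}$, the variable $T(h,q)$ is within $(x+O(j^{-a}))v(h)$ of its conditional mean.

By (17), that conditional mean is

$$f(u)+b(h,q)+\int K_{s_h}(t)\,(P(qht)-P(0))\,dt+O(D^2\Delta).$$

The ratio $D^2\Delta/v(h)$ is negligible, because $h$ is. By Lemma 1, (6), and (14), the integral is

$$O\big(D^{s+2}(qh)^{\ell(s_h)}\big)=O\big(D^{s+2}(qh)^{s_h}(qh)^{1/D}\big).$$

By (14) and (15), $h^{s_h}=O(\sqrt D\,v(h))$. The integral is therefore at most $q^{s_h}v(h)/j$ for large $j$. This proves (16). □

*Proof of Theorem 1:* Since $n_{j+1}/n_j\to1$, it suffices to consider $n=n_j$. Put

$$c=1+\kappa_\nu(s),\qquad\psi=\psi_{n_j}(s,L),\qquad B=\frac\psi{2s+1},\qquad V=2sB,$$

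so that $B+V=\psi$. Define $h_\circ=h_\circ(j)$ by $Lh_\circ^s=\psi$, or equivalently by $Lh_\circ^{s+1/2}\|g_s\|=\varepsilon_{n_j}$. Let

$$\mathcal W_j=\mathcal H_j\cap[h_\circ/2,\,9h_\circ].$$

This set is deterministic and has $O(D)$ elements.

*a) Noise bounds.* Distinct values of $s_h$ differ by at least $1/(2j)$, so $\sum_h\pi(h)\le4D^2+2$. Taking $x=\lambda(h)-D^{-1/2}$ in (16) gives a probability of at most $4\pi(h)j^{-1}e^{-2\sqrt D}$, which is summable over $h$ and $j$. Taking $x=1.9$ gives probabilities that are summable over $h$, $q$, and $j$. By the Borel–Cantelli lemma, almost surely for all large $j$ and all $h,q$,

$$|Z(h,1)|\le\lambda(h)v(h),\qquad|Z(h,q)|\le(2+q^{s_h}/j)\,v(h). \tag{18}$$

Using values of $x$ arbitrarily close to one, we obtain in the same way

$$\limsup_{j\to\infty}\max_{h\in\mathcal W_j}|Z(h,1)|/v(h)\le1\quad\text{a.s.} \tag{19}$$

Finally, let $\mathcal J$ be a deterministic set of stages with $\#(\mathcal J\cap[1,X])=O(\log^5X)$. Then $\sum_{j\in\mathcal J}Dj^{-x^2}<\infty$ for every $x>0$, and hence

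$$\max_{h\in\mathcal W_j}|Z(h,1)|/v(h)\to0\quad\text{a.s. as }j\to\infty\text{ in }\mathcal J. \tag{20}$$

*b) Bias bounds.* The definitions give

$$h^{s-s_h}=\varrho_j\,(h/h_\circ)^{s+1/2}, \tag{21}$$

where $\varrho_j$ tends to a positive limit.

First let $|\log(h/h_\circ)|\le\sqrt D$. Then $\log(1/h)$ is of order $j/D$, and (21) gives $|s_h-s|=O(D^{3/2}/j)$. By Lemma 1, all grid points in this range belong to $\mathcal H_j$ for large $j$, and $K_{s_h}\to K_s$. The interval in (11) contains $[s-1/j,s+1/j]$. Using (3), (4), and (15), we obtain, uniformly in this range and in $q\in\mathcal Q_j$,

$$\begin{aligned}v(h)&=(1+o(1))V(h_\circ/h)^{1/2},&\qquad q^{s_h}&=(1+o(1))q^s,\\ |b(h,q)|&\le(1+o(1))B(qh/h_\circ)^s,&\lambda(h)&\le\sqrt c+o(1).\end{aligned} \tag{22}$$

Next let $h<h_\circ e^{-\sqrt D}$. By (14), $|b(h,q)|\le2LD^{s+2}(qh)^s$. By (21), $s_h<s$ and $(qh)^{s-s_h}\le h^{(s-s_h)/2}=O(e^{-\sqrt D/4})$. Since $h^{s_h}=O(\sqrt D\,v(h))$, we have, uniformly in this range,

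$$b(h,1)=o(\psi),\qquad\frac{2s_h|b(h,q)|}{q^{s_h}v(h)}=o(1). \tag{23}$$

In the first range, the ratio in (23) is at most $(1+o(1))(h/h_\circ)^{s+1/2}$ by (22). For each $\delta>0$, it is therefore eventually bounded by a constant less than one for all $h\le(1-\delta)h_\circ$ and all $q$. In view of (18) and $s_h\le D=o(j)$, no such $h$ satisfies (10). Thus

$$\hat h\ge(1-o(1))\,h_\circ , \tag{24}$$

and for large $j$ no $h\le\hat h$ is flagged.

*c) Records are rare.* For large real $x$ define

$$\beta(x)=\frac{e^{sx}}L\Big|\int K_s(t)\,w(e^{-x}t)\,dt\Big|\in[0,1].$$

This function is uniformly continuous, because

$$|\beta(x+y)-\beta(x)|\le\int|e^{(s+1)y}K_s(e^yt)-K_s(t)|\,|t|^sdt .$$

Since $K_{s_h}\to K_s$ on $\mathcal W_j$, we have, uniformly in $h\in\mathcal W_j$ and $q\in\mathcal Q_j$,

$$|b(h,q)|=L(qh)^s\big(\beta(-\log qh)+o(1)\big). \tag{25}$$

Fix $\eta\in(0,1)$, and choose $M$ with $e^{-sM}\le\eta$. Call a large $x$ a *record* if

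$$\beta(x)>\beta(y)+\eta\quad\text{for all }y\in[x-x/\log^3x,\ x-M].$$

Consider a subinterval of $[X,2X]$ of length $X/\log^3(2X)$. Along any increasing $M$-separated sequence of records in it, $\beta$ grows by more than $\eta$ at each step. Such a sequence has at most $1+1/\eta$ terms. Hence the records in $[X,2X]$ are covered by $O(\log^3X)$ unit intervals, and those below $X$ by $O(\log^4X)$ unit intervals.

Call stage $j$ *exceptional* if $-\log h$ is a record for some $h\in\mathcal W_j$. The increments of $-\log h_\circ(j)$ are of order $1/\log j$. So there are $O(\log^5X)$ exceptional stages below $X$. They form a deterministic set, to which (20) applies.

Suppose that $j$ is not exceptional, and let $h\in\mathcal W_j$ with $h\le\hat h$. Then $-\log h$ is not a record. By uniform continuity there is a $q\in\mathcal Q_j$ with $q\ge e^M$ and

$$\beta(-\log qh)\ge\beta(-\log h)-\eta-o(1).$$

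Here we used that $x/\log^3x=O(j/D^4)$ for $x=-\log h$, so that $\mathcal Q_j$ reaches far enough. As $h$ is not flagged, (10), (18), and (22) give

$$|b(h,q)|\le(1+o(1))\frac{q^sv(h)}{2s}+C_s\psi ,$$

where $C_s$ denotes constants depending only on $s$. Divide by $q^s$ and use (25) for both $q$ and $1$. The result is

$$|b(h,1)|\le\frac{v(h)}{2s}+(C_s\eta+o(1))\psi .$$

For $h\ge h_\circ$ we have $v(h)/(2s)\le(1+o(1))B$. For $h\le h_\circ$ we may use (22) and (23) instead. Thus, at nonexceptional stages,

$$\max_{h\le\min(\hat h,9h_\circ)}|b(h,1)|\le B+(C_s\eta+o(1))\psi . \tag{26}$$

*d) The final error.* By (18), the distance from $f(u)$ to the interval (12) is at most $|b(h,1)|$. Projection onto an interval leaves an error no larger than the maximum of the previous error and this distance. Consequently, for every $h_1\in\mathcal H_j$ with $h_1\le\hat h$,

$$|\hat f_{n_j}-f(u)|\le\max_{h\le h_1}|b(h,1)|+|Z(h_1,1)|+\lambda(h_1)v(h_1)I_{[h_1<\hat h]}. \tag{27}$$

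Let $j$ be nonexceptional. If $\hat h\le9h_\circ$, take $h_1=\hat h$. By (19), (22), and (24), the last two terms in (27) total at most $(1+o(1))V$. If $\hat h>9h_\circ$, take $h_1=\max\mathcal W_j$. They then total at most $(1+\sqrt2+o(1))V/3<V$. In both cases (26) gives

$$|\hat f_{n_j}-f(u)|\le(1+C_s\eta+o(1))\,\psi . \tag{28}$$

Let $j$ be exceptional. Take for $h_1$ the smaller of $\hat h$ and the largest grid point not exceeding $c^{1/(2s+1)}h_\circ$. Then $h_1\in\mathcal W_j$, and $Z(h_1,1)=o(\psi)$ by (20). From (22), (23), and (27),

$$|\hat f_{n_j}-f(u)|\le Bc^{\frac s{2s+1}}+\sqrt c\,Vc^{-\frac1{2(2s+1)}}+o(\psi)=\big(c^{\frac s{2s+1}}+o(1)\big)\psi .$$

Since $c\ge1$, letting $\eta\to0$ along a sequence proves (13). □

*Remark 2:* By (28), the algorithm comes within any fixed factor greater than one of $\psi_n(s,L)$ at all but $O(\log^5X)$ of the first $X$ stages, whatever $\nu$ is. Theorem 3 will show that the loss at the remaining stages cannot in general be removed.

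## IV. Lower Bounds and the Price of Unknown Smoothness

In this section A1) holds, the noise is iid $\mathcal N(0,\sigma^2)$, and $d$ is fixed with $\sum_id_i\ne0$. The lower bounds apply to all estimators, including nonrecursive ones that know $d$ and $\sigma$.

*Theorem 2:* Let $s\in\mathcal S$, $L>0$, and $\delta>0$. For every estimator there is an $f\in H(s,L)$ such that

$$\limsup_{n\to\infty}\frac{|\hat f_n-f(u)|}{\psi_n(s,L)}\ge1-\delta\quad\text{a.s.}$$

Theorem 1 gives the matching upper bound whenever $\nu$ has an atom at $s$.

Now let $S$ be any nonempty subset of $\mathcal S$. We say that an estimator has *cost* $c:S\to(0,\infty)$ if, for all $s\in S$, $L>0$, and $f\in H(s,L)$,

$$\limsup_{n\to\infty}\frac{|\hat f_n-f(u)|}{\psi_n(s,L)}\le c(s)^{s/(2s+1)}\quad\text{a.s.} \tag{29}$$

Since $c^{s/(2s+1)}\psi_n\sim\psi_{n/c}$, the cost is a factor in the sample size.

The upper box dimension of a nonempty bounded set is $\limsup_{J\to\infty}\log N(J)/\log J$, where $N(J)$ is the largest size of a $1/J$-separated subset. The packing dimension $\dim_PS$ is the infimum of all $\alpha$ such that $S$ is covered by countably many bounded sets of upper box dimension at most $\alpha$.

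*Theorem 3:* An estimator with cost $c$ exists if and only if

$$1+\dim_P\{s\in S:c(s)\le c_0\}\le c_0 \tag{30}$$

for every $c_0$ for which the set in braces is nonempty. In that case the algorithm of Section II has cost $c$ for a suitable $\nu$ that depends only on $S$ and $c$. In particular, the least constant cost on $S$ is $1+\dim_PS$.

Both converses use the extremal function $g_s$ as a perturbation, as is done for the supremum norm in [4] and [14]. Here infinitely many perturbations must be placed at the same point, so that one function causes errors infinitely often.

*Lemma 4:* Let $s_0\in\mathcal S$, $L>0$, and $0<\eta<1$. There exist a compact interval $U\subset\mathcal S$ with $s_0$ in its interior, a number $\theta\in(0,1)$, a bounded function $f_*$ vanishing near $u$, and a bounded compactly supported function $G$ such that the following hold for all $s\in U$.

i) $G(0)=1-\eta$ and $\|G\|\le\|g_s\|$. Near zero, $G$ is a polynomial of degree less than $\min U$.

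ii) If $h_1\le\theta$, $h_{i+1}\le\theta h_i$, and $|a_i|\le Lh_i^s$, then the finite or infinite sum

$$f(x)=f_*(x)+\sum_ia_iG\Big(\frac{x-u}{h_i}\Big) \tag{31}$$

belongs to $H(s,L)$.

*Proof:* Let $P$ be the polynomial defining $g_{s_0}$. Let $G_0=P$ on $[-\delta,\delta]$ and $G_0=g_{s_0}$ elsewhere, and put $G=(1-\eta)G_0$. By Lemma 1, i) holds if $\delta$ and $U$ are small.

The function $\chi_s(t)=|G_0(t)-P(t)|/|t|^s$ vanishes for $0<|t|\le\delta$, and $\chi_{s_0}\le1$. After shrinking $U$, we have $\chi_s\le1+\eta/2$ and $\chi_s(t)\le C|t|^{-\alpha}$ for all $s\in U$, with fixed $C,\alpha>0$.

Fix $x\ne0$. In the sum $\sum_i\chi_s(x/h_i)$, the first index with $|x|/h_i>\delta$ contributes at most $1+\eta/2$. The later indices contribute at most $C\delta^{-\alpha}\sum_{l\ge1}\theta^{l\alpha}$, which is at most $\eta/2$ if $\theta$ is small.

The series $Q(x)=(1-\eta)\sum_ia_iP(x/h_i)$ converges coefficientwise, since $\deg P<s$. For $x$ near zero,

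$$|f(u+x)-Q(x)|\le(1-\eta)(1+\eta)L|x|^s\le L|x|^s .$$

Finally, on the range of the input let $f_*(x)=x$ outside a small neighborhood of $u$, and let $f_*=0$ elsewhere. Then $Eu_1f_*(u_1)>0$. The same inequality holds for $f$ if $\theta$ is small. □

We shall also need the information carried by one perturbation $g(x)=aG((x-u)/h)$. Its contribution to the output is $y_{k+1}=\sum_id_ig(u_{k-i})$. As $h\to0$,

$$Ey_k^2=\|d\|^2Eg(u_1)^2+O(a^2h^2)=a^2h\big(p(u)\|d\|^2\|G\|^2+o(1)\big).$$

Consequently, if $|a|\le Lh^s$ and $L^2h^{2s+1}\|g_s\|^2\le c\,\varepsilon_n^2$, then, uniformly in $s\in U$,

$$nEy_k^2/\sigma^2\le(2c+o(1))\log\log n. \tag{32}$$

*Proof of Theorem 2:* Apply Lemma 4 with $s_0=s$. Fix $c\in(0,1)$ and $\alpha>0$ with $c(1+\alpha)<1$. Let $t_j=\lceil\exp j^{1+\alpha}\rceil$, and define $h_j$ and $a_j$ by

$$L^2h_j^{2s+1}\|g_s\|^2=c\,\varepsilon_{t_j}^2,\qquad a_j=Lh_j^s=c^{s/(2s+1)}\psi_{t_j}(s,L).$$

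Then $h_{j+1}/h_j\to0$. Let $\omega_j$ be independent fair signs, independent of the input and the noise. Let $f$ be the sum (31) with coefficients $\omega_ja_j$, starting from a sufficiently large index. Every realization belongs to $H(s,L)$.

Consider the event

$$A_j=\Big\{\omega_j\Big(\hat f_{t_j}-G(0)\sum_{i<j}\omega_ia_i\Big)\le0\Big\}.$$

On $A_j$ the error at time $t_j$ is at least $(1-\eta-o(1))a_j$, because $\sum_{i>j}a_i=o(a_j)$. We show that $A_j$ occurs infinitely often.

Let $\mathcal F_j$ be generated by $\mathcal D_{t_j}$ and the signs $\omega_i$ with $i\le j$, so that $A_j\in\mathcal F_j$. Let $\mathcal G_j\supset\mathcal F_{j-1}$ be generated by $\mathcal D_{t_{j-1}}$ and all signs other than $\omega_j$. Put $\rho_j=\Pr(\omega_j=1|\mathcal G_j)$.

Given the other signs, the Kullback–Leibler divergence between the two laws of $\mathcal D_{t_{j-1}}$ is $O((t_{j-1}/t_j)\log j)$, by (32). Since $E|2\rho_j-1|$ is the mean total variation distance between these laws, Pinsker's inequality gives

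$$\sum_jE|2\rho_j-1|<\infty . \tag{33}$$

Let $y_k$ be the response to the $j$th perturbation, and put $I_j=\sigma^{-2}\sum_{t_{j-1}<k\le t_j}y_k^2$. Given $\mathcal G_j$ and all the inputs, the new observations are Gaussian, with means that differ by $2y_k$ under the two signs. The two error probabilities of any test therefore sum to at least $2\Phi(-\sqrt{I_j})$, where $\Phi$ is the standard normal distribution function.

At most $r+1$ terms of $I_j$ involve inputs in $\mathcal D_{t_{j-1}}$. So (32) gives $E[I_j|\mathcal G_j]\le(2c(1+\alpha)+o(1))\log j$. The function $\Phi(-\sqrt x)$ is convex and decreasing. By Jensen's inequality, for large $j$,

$$\Pr(A_j|\mathcal G_j)\ge\min(\rho_j,1-\rho_j)\,j^{-c(1+\alpha)-o(1)}\ge\frac{1-|2\rho_j-1|}{2j}.$$

Together with (33), this gives $\sum_j\Pr(A_j|\mathcal F_{j-1})=\infty$ a.s. By Lévy's conditional Borel–Cantelli lemma, $A_j$ occurs infinitely often a.s. By Fubini's theorem, the same is true for some fixed sequence of signs. For the corresponding $f$, the upper limit is at least $(1-\eta)c^{s/(2s+1)}$. It remains to take $\eta$ near zero and $c$ near one. □

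*Proof of Theorem 3:* *Sufficiency.* Assume (30). Take any rationals $c_0$ and $\alpha>c_0-1$ with $\{c\le c_0\}$ nonempty, and cover this set by countably many nonempty bounded sets of upper box dimension less than $\alpha$. List all the sets so obtained as $S_1,S_2,\dots$, with corresponding numbers $\alpha_1,\alpha_2,\dots$.

Let $\nu_{m,l}$ be the uniform distribution on a maximal $2^{-l}$-separated subset of $S_m$. Let $\nu$ be proportional to $\sum_{m,l\ge1}2^{-m}l^{-2}\nu_{m,l}$. For $s\in S_m$ and large $l$,

$$\nu[s-2^{-l},s+2^{-l}]\ge\text{const}\cdot l^{-2}2^{-l\alpha_m},$$

so $\kappa_\nu(s)\le\alpha_m$. Hence $1+\kappa_\nu(s)\le c(s)$ for every $s\in S$, and Theorem 1 applies.

*Necessity.* Let an estimator satisfy (29), let $S_0=\{c\le c_0\}$ be nonempty, and fix $c_1>c_0$. We shall cover $S_0$ by countably many sets, each of which is empty or has upper box dimension at most $c_1-1$. Letting $c_1\downarrow c_0$ then proves (30).

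Countably many intervals $U$ from Lemma 4, with $L=1$, cover $\mathcal S$. They can be chosen, each with its own $\eta$, so that

$$(1-2\eta)\,c_1^{s/(2s+1)}>c_0^{s/(2s+1)}\quad\text{for }s\in U. \tag{34}$$

It suffices to treat $S_0\cap U$ for one such interval.

For $s\in U$, let $h(n,s)$ be the largest reciprocal of an integer satisfying $h^{2s+1}\|g_s\|^2\le c_1\varepsilon_n^2$. Let $a(n,s)$ be the largest reciprocal of an integer not exceeding $h(n,s)^s$. Then, uniformly on $U$,

$$a(n,s)=(1+o(1))\,c_1^{s/(2s+1)}\psi_n(s,1). \tag{35}$$

Put $G_{n,s}(x)=a(n,s)G((x-u)/h(n,s))$. Let $\mathcal A_s$ be the set of finite sums allowed in Lemma 4 ii) in which all $a_i$ and $h_i$ are reciprocals of positive integers. The union of the sets $\mathcal A_s$ is countable. Writing $\Pr_f$ for the law of the data under $f$, call $(f_0,n,s)$ a *miss* if

$$\Pr\nolimits_{f_0+G_{n,s}}\big(|\hat f_n-f_0(u)|\le\eta\,a(n,s)\big)>\tfrac12 .$$

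*a) For every $s\in S_0\cap U$ there are $f_0\in\mathcal A_s$ and $n_0$ such that $(f_0,n,s)$ is not a miss for any $n\ge n_0$.*

Suppose otherwise. Starting from $f_0=f_*$, we can choose times $t_1<t_2<\cdots$ and functions $f_i=f_{i-1}+G_{t_i,s}\in\mathcal A_s$ such that every $(f_{i-1},t_i,s)$ is a miss. The limit $f$ belongs to $H(s,1)$.

The times may grow as fast as we wish, and the Kullback–Leibler divergence between the laws of $\mathcal D_n$ under $f$ and $f_i$ is $O(n\sup|f-f_i|^2)$. We may therefore arrange that the two laws of $\mathcal D_{t_i}$ are within $1/4$ in total variation for every $i$. Since $f(u)-f_{i-1}(u)\ge(1-\eta)a(t_i,s)$, it follows that

$$\Pr\nolimits_f\big(|\hat f_{t_i}-f(u)|\ge(1-2\eta)\,a(t_i,s)\big)\ge\tfrac14\quad\text{for all }i.$$

With probability at least $1/4$, these events occur infinitely often. By (34) and (35), this contradicts (29), and a) is proved.

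By a), $S_0\cap U$ is covered by countably many sets of the form

$$S'=\{s\in S_0\cap U:\ s\le\bar s,\ (f_0,n,s)\text{ is not a miss for any }n\ge n_0\}.$$

Here $\bar s$ runs through a countable cofinal subset of $S_0\cap U$.

*b) If $S'$ is nonempty, its upper box dimension is at most $c_1-1$.*

Suppose otherwise. Then there is an $\alpha>c_1$ such that, for arbitrarily large $J$, the set $S'$ contains at least $J^{\alpha-1}$ points that are $1/J$-separated. When $\alpha\le1$, a single point suffices. All limits below are taken along these $J$.

Fix $\zeta\in(0,1)$ with $\alpha-4\zeta>c_1$. Keep every $\lceil J^\zeta\rceil$th of the points, beginning with the first. Pair each of them with each of the times

$$n=\lceil\exp(J+iJ^\zeta)\rceil,\qquad0\le i\le J^{1-\zeta}.$$

This gives $M$ pairs $v=(n,s)$, where $J^{\alpha-2\zeta}/2\le M=O(J^2)$ and $\log\log n\sim\log J$. For two different pairs, either the times or the bandwidths $h(n,s)$ differ by a factor of at least $\exp(\text{const}\cdot J^\zeta)$.

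Near $u$, the function $f_0$ is a polynomial of degree less than $\bar s$. Thus $f_0\in H(\bar s,L)$ for every $L>0$, and (29) gives $\hat f_n-f_0(u)=o(\psi_n(\bar s,1))$ almost surely under $f_0$. By (35) and $s\le\bar s$, the event

$$\Gamma=\{|\hat f_n-f_0(u)|\le\eta\,a(n,s)\text{ for all }M\text{ pairs}\}$$

satisfies $\Pr_{f_0}(\Gamma)\to1$.

We now mix the alternatives, as in lower bounds for adaptive tests [20], but stop each likelihood ratio at its own time. For $v=(n,s)$, let $R_v$ be the likelihood ratio of $\mathcal D_n$ under $f_0+G_{n,s}$ with respect to $f_0$. Let $y_k^v$ be the response to $G_{n,s}$ for $k\le n$, and zero for $k>n$.

Under $f_0$ and given the inputs, $R_v=\exp(X_v-I_{vv}/2)$. Here the $X_v$ are jointly Gaussian and centered, with covariances

$$I_{vv'}=\sigma^{-2}\sum_ky_k^vy_k^{v'}.$$

Let $(n,a,h)$ and $(n',a',h')$ be the parameters of $v\ne v'$. Since $na^2h=O(\log J)$ for every pair,

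$$E|I_{vv'}|=O\big(\min(n,n')\,aa'\min(h,h')\big)=O(\log J)\Big(\frac{\min(n,n')\min(h,h')}{\max(n,n')\max(h,h')}\Big)^{1/2}.$$

This is smaller than every power of $1/J$. So is $\operatorname{Var}I_{vv}=O(na^4h)=O(a^2\log J)$. By (32) and the inequalities of Markov and Chebyshev, with probability tending to one the inputs satisfy

$$\max_{v\ne v'}|I_{vv'}|\le1/J,\qquad\max_vI_{vv}\le(2c_1+o(1))\log J. \tag{36}$$

Condition on such inputs, and set $\tilde R_v=R_vI_{[X_v\le I_{vv}+\zeta\log J]}$. Under the measure with density $R_v$, the variable $X_v$ is $\mathcal N(I_{vv},I_{vv})$. Hence $E\tilde R_v\to1$ uniformly in $v$. Moreover,

$$E\tilde R_v^2\le J^{c_1+\zeta+o(1)}=o(M),\qquad E\tilde R_v\tilde R_{v'}\le ER_vR_{v'}=e^{I_{vv'}}\le e^{1/J}\quad(v\ne v').$$

Thus $M^{-1}\sum_v\tilde R_v$ has conditional mean tending to one and conditional variance tending to zero. It therefore tends to one in probability under $f_0$. By Fatou's lemma,

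$$\frac1M\sum_{v=(n,s)}\Pr\nolimits_{f_0+G_{n,s}}\big(|\hat f_n-f_0(u)|\le\eta\,a(n,s)\big)\ge E_{f_0}\Big[I_\Gamma\,\frac1M\sum_v\tilde R_v\Big]\ge1-o(1).$$

For large $J$ one of the pairs is therefore a miss, contrary to the definition of $S'$. This proves b), and with it the necessity of (30). The last assertion of the theorem is (30) for constant $c$. □

## V. Examples

For $s<2$ we have $\|g_s\|^2=4s^2/((s+1)(2s+1))$, so the bounds are fully explicit. The optimality statements below refer to Gaussian noise.

*Example 1:* If $f$ satisfies a Lipschitz condition at $u$ with constant $L$, the optimal almost sure bound is

$$\psi_n(1,L)=\Big(\frac{3L\sigma^2\log\log n}{n\,p(u)\|d\|^2}\Big)^{1/3}.$$

The unknown linear part enters only through $\|d\|^2\ge1$. Thus additional nonzero coefficients improve the attainable accuracy.

*Example 2:* The first example of [3] has $d=(1,-0.5)$, an input uniform on $[-2,2]$, and $f(x)=\operatorname{sign}(x)\sqrt{|x|}$. At $u=0$ we have $f\in H(1/2,1)$. Let $\nu$ give positive mass to every positive rational number. Then, with probability one,

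$$|\hat f_n-f(0)|\le(1+o(1))\big(19.2\,\sigma^2n^{-1}\log\log n\big)^{1/4}.$$

The same algorithm has cost one at every rational $s\in\mathcal S$ and cost at most two at every other $s\in\mathcal S$.

*Example 3:* On a nondegenerate interval of exponents the least constant cost is two. This corresponds to an error larger by the factor $2^{s/(2s+1)}<\sqrt2$. By (30), every cost function on the interval satisfies $c(s)\ge2$ for Lebesgue-almost every $s$.

On the positive points of the middle-thirds Cantor set, the least constant cost is $1+\log2/\log3$. The Liouville numbers in $(0,1)$ have Hausdorff dimension zero but packing dimension one, so their least constant cost is two.

## VI. Concluding Remarks

Under A1)–A3), and for exponents that are not even integers, we have obtained the following.

i) For Gaussian noise, the best pathwise accuracy for $f(u)$ is (2), with its exact constant.

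ii) For Gaussian noise, unknown smoothness costs the factor $1+\dim_PS$ in sample size, and (30) describes all attainable tradeoffs between exponents.

iii) A recursive algorithm with polylogarithmic memory attains these bounds for every noise satisfying A2).

The results are asymptotic, and the tuning sequences were chosen for the proofs rather than for short records.

Several cases remain open. At even exponents a term of the Taylor polynomial has the same order as the Hölder remainder, and the argument of Lemma 3 does not apply. For non-Gaussian noise Theorem 1 remains valid, but its constant need not be optimal; one would expect the inverse Fisher information to replace $\sigma^2$. Linear parts of infinite order are not covered.
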